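\documentclass{article}

\usepackage{hyperref}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=3cm]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbb{I}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\pari}{\mathrm{par}}
\newcommand{\alg}{\texttt{RE-DFF}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\begin{document}

\title{The Minimax Regret of Learning with\\ Discriminative Feature Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{Discriminative Feature Feedback}, a learner justifies each prediction by pointing to an earlier example, and a teacher answers each mistake with a feature that tells the two examples apart. We study a teacher who follows a representation with $m$ components, apart from $k$ exceptional examples. Whether an example is an exception is determined before the learner responds to it.

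We show that the optimal number of mistakes in excess of $k$ is $m^2+(mk)^{2/3}$, up to subpolynomial factors, whenever $k$ is polynomial in $m$. The upper bound holds for adversarial streams and for all $m$ and $k$. The lower bound of $(mk)^{2/3}$ holds already for i.i.d.\ streams. In particular, a mistake rate within $\alpha$ of an exception rate $\epsilon$ is reached after $\tilde O(m^2/\alpha+m^2\epsilon^2/\alpha^3)$ examples, and no bound that is polynomial in $m$ can have a smaller power of $1/\alpha$. With only two labels, the excess drops to $\tilde O(m^2+m\sqrt k)$. Thus, unlike in label-based online learning, the number of labels changes the exponent of the regret.
\end{abstract}

\section{Introduction}\label{sec:intro}

A person who corrects a classifier can usually say more than the right label. \emph{Discriminative Feature Feedback} \citep{DDRS18} is a model of such corrections. The learner supports each prediction with a previously seen example. If the prediction is wrong, the teacher names a feature that distinguishes the new example from the old one. When the teacher's concept consists of $m$ components that are pairwise separated by features, $O(m^2)$ mistakes suffice, even if the set of possible features is infinite.

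Real concepts have exceptions, and the basic question about the model is how much they cost. A learner who knew the teacher's representation could still err on each of the $k$ exceptions. The natural measure is therefore the \emph{regret}, the number of mistakes in excess of $k$. \citet{Sabato23}, improving on \citet{DS20}, bounded the number of mistakes on adversarial streams by $m(m-1)+mk$. For i.i.d.\ streams, she showed that an excess mistake rate of $\alpha$ is reached after $\tilde O(m^4/\alpha^3)$ examples. That algorithm first collects features and then learns over them. One might suspect that the cubic dependence on $1/\alpha$ is an artifact of this design. Indeed, the learner sees every label, and with full label information one expects $1/\alpha^2$, or equivalently a regret of order $\sqrt k$.

In this work, we determine the optimal regret, and find that this suspicion is wrong. Up to subpolynomial factors, the regret is
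\[
  m^2+(mk)^{2/3}.
\]
We give an algorithm that attains this bound on adversarial streams, and we prove that the second term cannot be improved even on i.i.d.\ streams. So the power $1/\alpha^3$ is inherent, the factor $m^4$ can be replaced by $m^2$ and by no smaller power of $m$, and independence is not needed for the optimal rate. The algorithm also makes at most $2k+\tilde O(m^2)$ mistakes. For exceptions that are determined before the learner responds, this answers, up to logarithmic factors, the question of \citet{Sabato23} whether her $O(m^2+k)$ bound for components with unique labels extends to general representations. Lastly, we show that with two labels the same algorithm has regret $\tilde O(m^2+m\sqrt k)$. Our results concern the number of mistakes; the algorithm is not computationally efficient.

The algorithm decouples predictions from explanations. It predicts using exponential weights, and draws the explanation at random from a short record of past rounds. The lower bound rests on the observation that some features can be obtained only by predicting a label that is not the most likely one. We build a teacher for which nearly $m^2$ such features are needed before any of them helps, and whose exceptions imitate many other teachers of the same kind.

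\section{Related work}

Feedback in the form of features has been used in computer vision \citep{Branson10,ZCK15}, and analyzed by \citet{PD17} among others. The model that we study is due to \citet{DDRS18}, and its robust version to \citet{DS20}. The work closest to ours is \citet{Sabato23}. Her Feature Influence analysis rests on the fact that a random pair of examples reveals the feature between two components with probability proportional to the product of their masses. Lemma~\ref{lem:cover} below is a substitute for this fact on arbitrary streams. \citet{BLS26} study general classes of teachers. They use secret sharing to show that for some classes, no algorithm has vanishing regret against an adaptive adversary. Our lower bound also uses secret sharing, but has to implement it with features that separate whole components.

In label-based online learning, the optimal regret for a class of Littlestone dimension $d$ is $\Theta(d+\sqrt{dk})$ \citep{FHMM23}. Exponents of $2/3$ are familiar from partial monitoring, where informative actions are costly \citep{CLS06}.

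We borrow several tools. Experts that are described by indices of rounds go back to \citet{BPS09}. Choosing predictions so that a mixture of betting strategies cannot gain is the method of defensive forecasting \citep{VTS05,Vovk07}, which we use in a minimax form similar to that of \citet{LNPR22}. The weight update is that of \citet{CMS07}, mixed over learning rates as in \citet{KvE15}. The link between the degree of a Boolean function and secret sharing is studied by \citet{BIVW16} and \citet{BMTW19}; we need only an elementary case of it.

\section{Setting and Preliminaries}\label{sec:setting}

Let $\cX$ be a domain, $\cY$ a finite set of labels, and $\Phi$ a set of Boolean features on $\cX$ that is closed under negation. A \emph{representation} of size $m$ is a cover $\cG$ of $\cX$ by at most $m$ components. Each $G\in\cG$ has a label $\ell(G)$. For every two components with different labels there is a feature $\phi(G,G')=\neg\phi(G',G)$ that is true on all of $G$ and false on all of $G'$. We write $G(x)$ for a fixed component that contains $x$. The representation is fixed in advance and is unknown to the learner.

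Every round is either \emph{valid} or an \emph{exception}, and the learner is not told which. In a valid round, $y_t=\ell(G(x_t))$. In round $0$ the learner receives a labeled example $(x_0,y_0)$. Round $t\ge1$ proceeds as follows.
\begin{itemize}
\item The environment chooses $x_t$, its label $y_t$, and whether the round is an exception. It reveals $x_t$.
\item The learner selects an earlier round $\sigma$, and predicts $y_\sigma$ with the explanation $x_\sigma$.
\item If $y_\sigma\ne y_t$, the learner makes a mistake and receives $y_t$ and a feature. If rounds $t$ and $\sigma$ are both valid, the feature is $\phi(G(x_t),G(x_\sigma))$. Otherwise it is arbitrary, and may depend on the whole interaction so far.
\end{itemize}
The learner thus knows $y_t$ at the end of every round. In the \emph{adversarial setting}, the choices of the environment may depend on all earlier rounds, and there are at most $k$ exceptions. In the \emph{stochastic setting}, the example, the label and the status of each round are drawn from a fixed distribution, independently of the past, and an exception has probability at most $\epsilon$.

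Two aspects of this definition matter below. First, the status of a round is fixed before the learner draws its random choices for that round. This holds when the exceptions are a set of examples, as in \citet{DS20}, and it holds in the stochastic setting. Our upper bounds rely on it, whereas the adversarial bounds of \citet{Sabato23} do not. We claim no upper bound for a teacher who can turn a round into an exception after seeing the explanation. Second, the feature given for a pair that includes an exception is unconstrained. Our lower bound uses this freedom, including the dependence on history.

Let $\Reg(m,k)$ be the minimax expected number of mistakes in the adversarial setting, minus $k$. The minimum is over randomized learners, and the maximum is over domains, label sets, features, representations and environments. The notation $\tilde O(\cdot)$ hides a fixed power of the logarithm of the parameters, including $1/\delta$ in statements that hold with probability $1-\delta$. It hides no dependence on $|\Phi|$ or $|\cY|$.

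For $k=0$, the optimal mistake bound is $\Theta(m^2)$ \citep{DDRS18,DS20}. The results of \citet{Sabato23} give $\Reg(m,k)=O(m^2+mk)$, and a bound of $2m(m-1)+6k$ expected mistakes if no two components share a label. Theorem~\ref{thm:upper}, Theorem~\ref{thm:lower} and Proposition~\ref{prop:simple} below combine to give the following.

\begin{cor}\label{cor:main}
For every fixed $\rho\ge0$, if $k=\lceil m^\rho\rceil$ and $m\to\infty$, then
\[
  \Reg(m,k)=\big(m^2+(mk)^{2/3}\big)^{1\pm o(1)}.
\]
\end{cor}

We use Ville's inequality several times: a nonnegative supermartingale that starts at $1$ ever exceeds $1/\delta$ with probability at most $\delta$.

\section{An algorithm for the adversarial setting}\label{sec:adv}

We present the algorithm in Sec.~\ref{sec:alg} and analyze it in Sec.~\ref{sec:analysis}. In Sec.~\ref{sec:two} we derive the better bound for two labels.

\subsection{Learning with random explanations}\label{sec:alg}

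\alg\ (Random Explanation DFF) is listed in Alg.~\ref{alg:main}. It needs neither $k$ nor the length of the stream. We prove the following guarantee.

\begin{thm}\label{thm:upper}
Suppose that the stream has at most $k$ exceptions with respect to a representation of size $m$. Let $\delta\in(0,1)$ and $\lambda:=\ln((m+k+2)/\delta)$. With probability at least $1-\delta$, the number of mistakes made by \alg\ is at most
\[
  k+O\big(m^2\lambda^6+(mk)^{2/3}\lambda^2\big).
\]
\end{thm}
The algorithm does not depend on $\delta$, so integrating the tail gives $\Reg(m,k)=\tilde O(m^2+(mk)^{2/3})$. By Young's inequality, the expected number of mistakes is also at most $2k+O(m^2\log^6(m+1))$.

\paragraph{Pools and actions.}
Let $Y_t$ be the set of labels seen before round $t$. The algorithm stores some of the rounds in lists that we call \emph{pools}. There is a pool $Q_a$ for every label $a$, and one further pool $Q_*$. Stored rounds receive \emph{serial numbers} $1,2,\ldots$, which run across all the pools.

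In each round the algorithm draws an \emph{action} $(a,b)$, consisting of an intended label $a\in Y_t$ and a mode $b\in\{0,1,*\}$. In modes $0$ and $1$ it predicts $a$. In mode $0$ the round is stored in $Q_a$ only if $a$ was wrong, while in mode $1$ it is stored there in either case. In mode $*$ the round is stored in $Q_*$, and with a small probability the algorithm \emph{explores}, by predicting the label of a random entry of $Q_*$. Rounds with a new label are never stored. Random entries are chosen by their distance $h\ge1$ from the end of the pool, according to the distribution
\begin{equation}\label{eq:lag}
  P_{\mathrm{lag}}(h):=\frac1{\log_2(h+1)}-\frac1{\log_2(h+2)}\ \ge\ \frac1{(h+1)\log_2^2(h+2)}.
\end{equation}
The inequality follows from $\log_2(1+z)\ge z$ for $z\in[0,1]$.

\begin{algorithm}[t]
\caption{\alg: Discriminative Feature Feedback with random explanations}\label{alg:main}
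\begin{algorithmic}[1]
\Statex \textbf{Input:} Maximal number of components $m$. Set $\gamma_j:=\min\{1,(m^2/j)^{1/3}\}$.
\State Get $(x_0,y_0)$. All pools are empty.
\For{$t=1,2,\ldots$}
  \State Get $x_t$. Draw an action $(a,b)$ from the distribution $P_t$ of Lemma~\ref{lem:minimax}.
  \State Let $Q$ be $Q_*$ if $b=*$, and $Q_a$ otherwise.
  \State Let $\sigma$ be the first round with label $a$.
  \State Draw $h\sim P_{\mathrm{lag}}$. If $b=*$, toss an exploration coin with success probability $\gamma_{|Q|+1}$.
  \If{$h\le|Q|$}
    \State Let $\sigma'$ be the $h$-th most recent entry of $Q$.
    \If{($b\ne*$ and $y_{\sigma'}=a$) or ($b=*$ and the coin succeeded)}
      \State $\sigma\leftarrow\sigma'$
    \EndIf
  \EndIf
  \State Predict $y_\sigma$ with explanation $x_\sigma$, and observe the feedback.
  \If{$y_t\in Y_t$ and ($b\neq0$ or $y_t\ne a$)}
    \State Append round $t$ to $Q$, along with the feature received, if any.
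  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Experts.}
The distribution over actions is determined by a countable set of experts. Since the features are not known in advance, experts refer to them by serial numbers. A \emph{rule} is a nonempty sequence $(\nu_0,\nu_1,\ldots,\nu_j)$ of positive integers. It becomes \emph{active} once serial number $\nu_0$ has been assigned, and it takes the pool and the label of that round. It \emph{accepts} $x$ if all the features received so far in rounds with serial numbers $\nu_1,\ldots,\nu_j$ are false on $x$. An \emph{expert} is a finite sequence $e=(e_1,\ldots,e_l)$ of nonnegative integers, $l\ge0$, read as a list of rules separated by zeros. Its prior weight is
\[
  \pi(e):=2^{-l-2}\prod_{i=1}^l\frac1{(e_i+1)(e_i+2)}.
\]
These weights sum to $1/2$. The remaining weight $1/2$ goes to a special expert $\diamond$, whose role is to keep the pools small.

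Consider round $t$ and an expert $e\neq\diamond$. Let $v_e(a):=1$ if no active rule of $e$ with pool $Q_a$ accepts $x_t$, and $v_e(a):=0$ otherwise. Let $f_e\in Y_t$ be the label of the first active rule of $e$ with pool $Q_*$ that accepts $x_t$, or $y_0$ if there is none. The \emph{gains} for action $(a,b)$ and outcome $y\in Y_t$ are defined as follows:
\[
\begin{array}{c|c|c}
 & b\in\{0,1\} & b=*\\ \hline
g_e(a,b,y) & v_e(a)\,\big(\one[y\ne a]-b\,\one[y=a]\big) & \one[y=f_e]-\one[y=a]\\
g_\diamond(a,b,y) & b\,\one[y=a]-\one[y\ne a] & \one[y=a]-\one[y\ne a]
\end{array}
\]
For $y\notin Y_t$ all gains are zero. Let $g_{e,t}\in[-1,1]$ be the gain realized in round $t$. It is zero unless the round is stored. For every expert $e$, including $\diamond$, and every integer $i\ge1$, define
\[
  w_t(e,i):=\pi(e)\,2^{-i}\prod_{t'=1}^{t}(1+2^{-i}g_{e,t'}),\qquad \Psi_t:=\sum_{e,i}w_t(e,i).
\]
Then $\Psi_0=1$, and $\Psi_t$ is finite. The algorithm draws its action so that $\Psi_t$ does not grow in expectation, whatever the label.

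\begin{lemma}\label{lem:minimax}
In every round there is a distribution $P_t$ over actions such that
\[
  \forall y\in Y_t,\qquad \E_{(a,b)\sim P_t}\Big[\sum_{e,i}w_{t-1}(e,i)\,2^{-i}g_e(a,b,y)\Big]\le0.
\]
If $|Y_t|\le2$, then $P_t$ can be chosen to avoid mode $*$.
\end{lemma}
\begin{proof}
There are finitely many actions and outcomes. By the minimax theorem, it suffices to find, for each distribution $q$ over $Y_t$, a random action under which every expert has a nonpositive expected gain when $y\sim q$. Let $a$ maximize $q(a)$. If $q(a)\ge1/2$, take $b=1$ with probability $(1-q(a))/q(a)$, and $b=0$ otherwise. All expected gains are then zero. If $q(a)<1/2$, which requires $|Y_t|\ge3$, take $b=*$. The expected gains are then $q(f_e)-q(a)\le0$ and $2q(a)-1<0$.
\end{proof}
\alg\ chooses $P_t$ without mode $*$ whenever $|Y_t|\le2$.

\subsection{Bounding the mistakes of \alg}\label{sec:analysis}

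We introduce three events, each of probability at least $1-\delta/3$, and argue deterministically on their intersection. The events concern the entire run, so the argument applies to all of its finite prefixes at once. Fix a prefix. Let $N$ be the number of rounds stored in it, and let $N_Q$ be the number stored in pool $Q$. If $N=0$, then mistakes were made only on new labels, and there are at most $k+m$ of those. We thus assume $N\ge1$, and set
\[
  L:=\log_2(N+2),\qquad \Lambda:=\ln(6m^2/\delta).
\]

Since $y_t$ is fixed before the action is drawn, Lemma~\ref{lem:minimax} shows that $\Psi_t$ is a supermartingale. The \emph{first event} is that $\Psi_t\le3/\delta$ for all $t$. It implies that no expert gains much.

\begin{lemma}\label{lem:gain}
For every expert $e$, $\sum_tg_{e,t}\le2\Lambda_e+3\sqrt{\Lambda_eN}$, where $\Lambda_e:=\ln\frac{6(N+1)}{\delta\pi(e)}$.
\end{lemma}
\begin{proof}
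Let $\eta=2^{-i}$ be the largest power of two that is at most $\min\{1/2,\sqrt{\Lambda_e/N}\}$. Since $\Lambda_e\ge1$, we have $1/\eta\le2(N+1)$. Using $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, and the fact that the weight of $(e,i)$ is at most $3/\delta$,
\[
  \eta\sum_tg_{e,t}-\eta^2N\le\ln\frac3{\delta\pi(e)\eta}\le\Lambda_e.
\]
Finally, $\eta N\le\sqrt{\Lambda_eN}$ and $\Lambda_e/\eta\le\max\{2\Lambda_e,2\sqrt{\Lambda_eN}\}$.
\end{proof}

Next, we study which features are found by the random explanations. Let $\cG_Q$ be the set of components with label $a$ if $Q=Q_a$, and let $\cG_{Q_*}:=\cG$. A \emph{$G$-entry} of a pool is a valid round $t$ in it with $G(x_t)=G$. Consider the triples $(Q,G,G')$ with $G\in\cG$, $G'\in\cG_Q$ and $\ell(G)\ne\ell(G')$. There are at most $2m^2$ of them. A triple is \emph{discovered} at the first $G$-entry of $Q$ whose explanation is a $G'$-entry of $Q$. That round is a mistake, and the feature received in it is $\phi(G,G')$.

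Whether a round becomes a $G$-entry of $Q$ is determined by the environment's choice and by the action, before $h$ and the exploration coin are drawn. The \emph{hazard} of such a round for $(Q,G,G')$ is the probability, over these two draws, that its explanation is a $G'$-entry of $Q$. Since $(1-z)e^z\le1$, the process
\[
  \one[\text{the triple is still undiscovered}]\cdot\exp(\text{sum of its hazards so far})
\]
is a supermartingale. The \emph{second event} is that for every triple, the sum of the hazards is at most $\Lambda$ as long as the triple is undiscovered. Its probability is at least $1-2m^2e^{-\Lambda}=1-\delta/3$.

Given an integer threshold $\tau_Q\ge1$, say that $G'\in\cG_Q$ is \emph{mature} at an entry of $Q$ if at least $\tau_Q$ $G'$-entries precede that entry in $Q$. A $G$-entry of $Q$ is \emph{early} if $G\in\cG_Q$ and $G$ is not mature at it. It is \emph{unresolved} if there is a triple $(Q,G,G')$ that was not discovered before it, although $G'$ is mature at it. Set $\gamma_Q:=\gamma_N$ for $Q=Q_*$, and $\gamma_Q:=1$ for the other pools.

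The next lemma bounds the number of unresolved $G$-entries. Components may mature one after the other, each of them posing a new obstacle for $G$. Nevertheless, the bound has no factor for the number of obstacles.

\begin{lemma}\label{lem:cover}
For every $Q$ and $G$, the number of unresolved $G$-entries of $Q$ is at most $6L^3\Lambda N_Q/(\gamma_Q\tau_Q)$.
\end{lemma}
\begin{proof}
Write $\tau=\tau_Q$ and $\gamma=\gamma_Q$, and number the entries of $Q$ by their positions $1,\ldots,N_Q$. Suppose that the $G$-entry at position $j$ is unresolved because of $G'$. The positions before $j$ are covered by at most $2L$ intervals of the form $(j-2D,j-D]$, where $D\in\{1,2,4,\ldots\}$. One of these intervals contains at least $\tau/(2L)$ $G'$-entries. For its $D$, we have $\tau/(2L)\le D<j$. Call $(j-D,j]$ the \emph{window} of $j$.

From any position in the window, these $G'$-entries are at distance at most $\min\{2D-1,N\}$. By (\ref{eq:lag}), every $G$-entry in the window thus has a hazard of at least
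\[
  \gamma\cdot\frac{\tau}{2L}\cdot\frac1{2DL^2}
\]
for $(Q,G,G')$. This triple is undiscovered before position $j$. Hence the number of $G$-entries in the window, including $j$ itself, is at most
\[
  \frac{4L^3\Lambda D}{\gamma\tau}+1\le\frac{6L^3\Lambda}{\gamma\tau}\cdot D.
\]
Now take the window of the last unresolved $G$-entry, then the window of the last unresolved $G$-entry that precedes this window, and so on. These windows are disjoint and cover all the unresolved $G$-entries. Their lengths sum to at most $N_Q$, which proves the claim.
\end{proof}

Call a valid entry \emph{lost} if it is early or unresolved. Let $m_Q:=|\cG_Q|$. If $m_QN_Q=0$, then $Q$ has no lost entries. Otherwise, set
\[
  \tau_Q:=\Big\lceil\sqrt{6L^3\Lambda\,mN_Q/(\gamma_Qm_Q)}\Big\rceil.
\]
These thresholds are used only in the analysis. At most $m_Q\tau_Q$ entries of $Q$ are early. Together with Lemma~\ref{lem:cover}, this shows that $Q$ has at most $m_Q+5\sqrt{L^3\Lambda\,m\,m_QN_Q/\gamma_Q}$ lost entries. Since $\sum_am_{Q_a}\le m$, the Cauchy--Schwarz inequality gives
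\begin{equation}\label{eq:lost}
  N_{\mathrm{lost}}\le2m+5m\sqrt{L^3\Lambda}\,\Big(\sqrt N+\sqrt{N_{Q_*}/\gamma_N}\Big),
\end{equation}
where $N_{\mathrm{lost}}$ is the total number of lost entries.

We now exhibit an expert whose gain accounts for the remaining wrong intended labels. Let $a_t$ be the intended label in round $t$. Let $A$ be the number of stored rounds with $y_t\ne a_t$, and let $k'$ be the number of stored exceptions.

\begin{lemma}\label{lem:expert}
There is an expert $e$ with $\ln(1/\pi(e))=O(m^2L)$ such that $A\le k'+N_{\mathrm{lost}}+\sum_tg_{e,t}$.
\end{lemma}
\begin{proof}
The expert has one rule for each nonempty pool $Q$ and each $G'\in\cG_Q$ that has at least $\tau_Q$ entries in $Q$. The rule starts with the serial number of the $\tau_Q$-th $G'$-entry of $Q$. It continues with the serial numbers at which the triples $(Q,\cdot,G')$ were discovered. Thus $e$ has length at most $2m(m+1)$ and entries at most $N$, which gives the bound on $\pi(e)$.

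The rule for $(Q,G')$ has label $\ell(G')$, and it is active at an entry of $Q$ exactly when $G'$ is mature. It always accepts all of $G'$, since its features are of the form $\phi(\cdot,G')$. Once $(Q,G,G')$ is discovered, it rejects all of $G$. Therefore, if round $t$ is a $G$-entry of $Q$ that is not lost, then:
\begin{itemize}
\item no active rule with pool $Q$ and a label other than $y_t$ accepts $x_t$;
\item if $G\in\cG_Q$, then some active rule with pool $Q$ accepts $x_t$.
\end{itemize}
For a stored round with action $(a,b)$, the definition of the gains gives
\[
  \one[y_t\ne a]-g_{e,t}=
  \begin{cases}
    (1-v_e(a))\,\one[y_t\ne a]+v_e(a)\,b\,\one[y_t=a] & b\in\{0,1\},\\
    \one[y_t\ne f_e] & b=*.
  \end{cases}
\]
This is always at most $1$. Suppose that the round is valid and not lost. If $b\in\{0,1\}$, the two properties show that $v_e(a)=1$ when $y_t\ne a$, and that $v_e(a)=0$ when $y_t=a$. If $b=*$, they show that $f_e=y_t$. So the expression is zero in these rounds. Summing over the stored rounds proves the lemma.
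\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $X$ be the number of entries of $Q_*$ in which the exploration coin succeeded. As entries are added, $\exp(X-2\sum_{j\le|Q_*|}\gamma_j)$ is a supermartingale. The \emph{third event} is that it never exceeds $3/\delta$. On this event,
\[
  X\le3(mN_{Q_*})^{2/3}+\ln(3/\delta).
\]
Every mistake is counted by $A$ or by $X$, or else occurs in a round with a new label. Rounds with a new label are not stored, so at most $k-k'$ of them are exceptions, and at most $m$ of them are valid. Hence the number of mistakes $M$ is at most $A+X+k-k'+m$. In addition, the total gain of $\diamond$ is exactly $N-2A$.

Let $\lambda_N:=\ln((m+N+2)/\delta)$, and note that $m\sqrt{N/\gamma_N}=\max\{m\sqrt N,(mN)^{2/3}\}$. Apply Lemma~\ref{lem:gain} to $\diamond$ and to the expert of Lemma~\ref{lem:expert}, and use (\ref{eq:lost}). This gives
\begin{equation}\label{eq:self}
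  M\le k+O(\Delta),\qquad N\le2k+O(\Delta),\qquad
  \Delta:=m^2\lambda_N+m\sqrt N\,\lambda_N^2+(mN)^{2/3}\lambda_N^2.
\end{equation}
By Young's inequality, the second bound is at most $2k+N/2+O(m^2\lambda_N^6)$, so $N=O(k+m^2\lambda_N^6)$. In particular, $N$ is bounded by a fixed polynomial in $(m+k+2)/\delta$, and so $\lambda_N=O(\lambda)$. Substituting $N=O(k+m^2\lambda^6)$ in $\Delta$, and using $m\sqrt k\le\max\{m^2,(mk)^{2/3}\}$, completes the proof.
\end{proof}

\subsection{An improved bound for two labels}\label{sec:two}

The term $(mk)^{2/3}$ arises only from mode $*$, which is needed only when no label has probability at least $1/2$. With two labels, this cannot happen.

\begin{thm}\label{thm:two}
Under the assumptions of Theorem~\ref{thm:upper}, suppose that $|\cY|=2$. Then \alg\ does not use its input $m$, and with probability at least $1-\delta$ it makes at most $k+O(m^2\lambda^4+m\sqrt k\,\lambda^2)$ mistakes.
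\end{thm}
\begin{proof}
Mode $*$ is never used, so $N_{Q_*}=X=0$. Hence (\ref{eq:self}) holds without the last term of $\Delta$. The same calculation now gives $N=O(k+m^2\lambda^4)$, and the claim follows.
\end{proof}
Proposition~\ref{prop:simple} in the appendix gives a regret of $\Omega(m^2+\sqrt{mk})$ for two labels. Thus the term $m^2$ and the exponent of $k$ in Theorem~\ref{thm:two} are optimal.

\section{The stochastic setting --- a matching lower bound}\label{sec:stoch}

By Bernstein's inequality, with probability at least $1-\delta$ a stochastic stream of length $n$ has at most $\epsilon n+O(\sqrt{\epsilon n\ln(2/\delta)}+\ln(2/\delta))$ exceptions. The analysis above applies with the realized number of exceptions, and so it gives the following.

\begin{cor}\label{cor:stoch}
In the stochastic setting, with probability at least $1-\delta$ the mistake rate of \alg\ is at most $\epsilon+\alpha$ on streams of length at least
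\[
  \tilde O\Big(\frac{m^2}{\alpha}+\frac{m^2\epsilon^2}{\alpha^3}\Big).
\]
With two labels, a length of $\tilde O(m^2/\alpha+m^2\epsilon/\alpha^2)$ suffices.
\end{cor}

In this section we show that the term $m^2\epsilon^2/\alpha^3$ is essentially the best possible. The same construction gives the lower bound for the adversarial setting.

\begin{thm}\label{thm:lower}
For every $\xi>0$ there are constants $K$ and $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$ and $\kappa^\xi\le m\le\sqrt\kappa$. There are finite $\cX,\cY,\Phi$ with $|\cY|\le K$ such that in each of the two cases below, every randomized learner can be forced to make at least
\[
  \kappa+(m\kappa)^{2/3}\kappa^{-\xi}
\]
mistakes in expectation, using a representation of size $m$:
\begin{itemize}
\item[(a)] in $n$ rounds of the stochastic setting, for any $\epsilon\le1/2$ and $n$ with $\epsilon n=\kappa$;
\item[(b)] in the adversarial setting with at most $k=\kappa$ exceptions, if $\kappa$ is an integer.
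\end{itemize}
\end{thm}
In case (a), the excess mistake rate is at least $(m^2\epsilon^2/n)^{1/3}(\epsilon n)^{-\xi}$. Taking $\epsilon=1/2$ and letting $m$ be a small power of $n$ rules out any sample complexity that is polynomial in $m$ and has a power of $1/\alpha$ below $3$. Taking $k=m^4$ and $\xi=1/24$ gives a regret of $m^{19/6}$ with a fixed number of labels, compared with $\tilde O(m^3)$ for two labels.

The construction has three ingredients. First, a region of mass about $p$ is hidden in the domain. Outside it, the representation is a decision list, and the feedback on this list says nothing about the region. Inside it, the valid examples have rarer, \emph{secret} labels, and a learner who cannot predict them incurs a regret of order $p\kappa$. The features that separate secret labels can be obtained only by predicting such a label, at a constant cost per attempt. Second, these features form a secret sharing of the labels, so that nearly $m^2$ of them are needed. Third, the teacher uses the exceptions to simulate nearly $1/p^2$ decoy regions, which behave like the true one until nearly $m^2$ of their features have been collected. Finding the true region thus costs about $m^2/p^2$. The two costs balance at $(m\kappa)^{2/3}$.

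\subsection{The construction}

We may assume $\xi\le1/6$. Let $\eta:=\xi/5$. Throughout, $\kappa$ is sufficiently large in terms of $\eta$, and asymptotic notation refers to $\kappa\to\infty$. Define the constants
\[
  s:=\lceil\eta^{-2}\rceil,\qquad\mu:=\lceil7/\eta\rceil,\qquad r:=\lceil4/\eta\rceil,
\]
and let $c\ge1$ be an integer with $(1+2^{1-4r^2})^c\ge6\mu$. The labels are the \emph{list labels} $1,\ldots,s$, the \emph{secret labels} $\{0,1\}^c$, and a dummy label $\circ$. Their number depends only on $\xi$. Let $q:=1/(s+2^{c-1})$, and note that $q\le1/3$.

\paragraph{Shares and certificates.}
A \emph{share vector} $z$ consists of $c$ Boolean matrices of size $2r\times2r$, called blocks. Let $\pari(z)\in\{0,1\}^c$ list the parities of the blocks, and let $F(z)\in\{0,1\}^c$ indicate which blocks have an all-ones row.

The sum of $(-1)^{\text{parity}}$ over the rows of length $2r$ other than the all-ones row is $-1$. So among the matrices without an all-ones row, the even ones outnumber the odd ones by $(-1)^{2r}=1$. Among the other matrices, the odd ones must then outnumber the even ones by $1$. Hence, for a uniform $z$,
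\begin{equation}\label{eq:corr}
  2^c\,\P[F(z)=\pari(z)]=(1+2^{1-4r^2})^c\ge6\mu.
\end{equation}

A \emph{certificate} is a partial assignment that, in each block, either sets one row to ones or sets one entry of every row to zero. Let $\cC$ be the set of certificates; its size is a constant. Every $z$ satisfies some certificate. A certificate fixes $2r$ variables in each block and determines the value of $F$, which we call its label. Two certificates with different labels give opposite values to some variable. For every such unordered pair we fix one such \emph{conflict variable}.

\paragraph{The public structure.}
Set
\begin{gather*}
  d:=\lceil\kappa^\eta\rceil,\qquad m':=\Big\lfloor\frac m{2|\cC|}\Big\rfloor,\qquad H:=\lceil\kappa^3\rceil,\\
  T:=\lfloor m^2\kappa^{-2\eta}\rfloor,\qquad W:=\lfloor(\kappa/m^2)^{2/3}\rfloor,\qquad p:=(m^2/\kappa)^{1/3}\kappa^{-4\eta}.
\end{gather*}
Since $\kappa^{5\eta}\le m\le\sqrt\kappa$, we have $m',T,W\ge1$, $1/\kappa\le p<1$, and $sd+|\cC|m'+1\le m$. In addition,
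\begin{equation}\label{eq:params}
  T\le m'^2\kappa^{-\eta},\qquad Wp^2\le\kappa^{-8\eta},\qquad TW\le\kappa,\qquad
  p\kappa=(m\kappa)^{2/3}\kappa^{-4\eta}=o(TW).
\end{equation}

The domain is $\cX:=\cX_0\cup\{x_\circ\}$, where $|\cX_0|=H$, and $\Phi$ consists of all predicates on $\cX$. Each $x\in\cX_0$ has an \emph{address} $u(x)\in[d]^s$. The elements $\omega\in[W]$ are called \emph{worlds}. World $\omega$ has sets $Z_{\omega,1},\ldots,Z_{\omega,s}\subseteq[d]$, which define its region
\[
  R_\omega:=\{x\in\cX_0\mid u_l(x)\in Z_{\omega,l}\text{ for all }l\in[s]\}.
\]
The elements of $\cC\times[m']$ are called \emph{vertices}, and the label of $(C,j)$ is the label of $C$. For every certificate $C$, each $x\in\cX_0$ \emph{carries} exactly one vertex $(C,J_C(x))$. A set $E$ of pairs of vertices \emph{exposes} $x$ if it contains $r$ disjoint pairs, all of whose $2r$ vertices are carried by $x$. The next lemma fixes $u$, $Z$ and $J$. They may be known to the learner.

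\begin{lemma}\label{lem:public}
There is a choice of $u$, $Z$ and $J$ such that:
\begin{itemize}
\item[(i)] $pH/2\le|R_\omega|\le2pH$ for every world $\omega$;
\item[(ii)] any two distinct points lie together in the regions of at most $\mu$ worlds;
\item[(iii)] every set of at most $T$ pairs of vertices exposes at most $2T$ points.
\end{itemize}
\end{lemma}
\begin{proof}
Draw all $u(x)$ and $J_C(x)$ uniformly and independently. Put each element of $[d]$ in each $Z_{\omega,l}$ independently with probability $\theta:=p^{1/s}\ge\kappa^{-\eta^2}$. We show that each property holds with probability $1-o(1)$.

For (i), note that $\theta d\ge\kappa^{\eta-\eta^2}$. By Chernoff's bound, with probability $1-o(1)$ all $sW$ sets have size $(1\pm o(1))\theta d$. Given this, $|R_\omega|$ is binomial with mean $(1\pm o(1))pH$. Since $pH\ge\kappa^2$, a second application of Chernoff's bound gives (i).

For (ii), the probability that some two addresses agree in at least $\mu$ coordinates is at most $H^22^sd^{-\mu}=o(1)$. Suppose that this does not happen. Then two given points both lie in $R_\omega$ with probability at most $\theta^{2s-(\mu-1)}\le p^2\kappa^{7\eta}$, independently over $\omega$. By (\ref{eq:params}), they share $\mu$ worlds with probability at most $(Wp^2\kappa^{7\eta})^\mu\le\kappa^{-7}$. A union bound over the pairs of points gives (ii).

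For (iii), a fixed set of at most $T$ pairs exposes each point independently, with probability at most $T^rm'^{-2r}\le\kappa^{-4}$. So it exposes $2T$ points or more with probability at most $(H\kappa^{-4})^{2T}\le(2/\kappa)^{2T}$. There are at most $m^{2T}\le\kappa^T$ such sets, and $(4/\kappa)^T=o(1)$.
\end{proof}

\paragraph{The hidden data.}
The \emph{true world} $\omega^*$ is uniform in $[W]$. Independently of it, and independently for each $x\in\cX_0$, we draw a label $y(x)$ and share vectors $z_1(x),\ldots,z_W(x)$. Each list label has probability $q$, and each secret label has probability $q/2$. Given $y(x)$, the share vectors are independent. They are uniform if $y(x)$ is a list label, and uniform subject to $\pari(z_\omega(x))=y(x)$ if it is secret. Set $y(x_\circ):=\circ$.

For $x\in R_\omega$, let $V_\omega(x):=(C,J_C(x))$, where $C$ is the first certificate, in a fixed order, that $z_\omega(x)$ satisfies. The label of this vertex is $F(z_\omega(x))$. For vertices $V=(C,j)$ and $V'=(C',j')$ with different labels, define a feature $\phi^\omega_{V,V'}$ as follows.
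\begin{itemize}
\item If $x\in R_\omega$ carries both vertices, the feature is true if and only if $z_\omega(x)$ agrees with $C$ on the conflict variable of $\{C,C'\}$. We say that the feature \emph{reads} this variable of $z_\omega(x)$.
\item If $x\in R_\omega$ carries exactly one of them, the feature is true if and only if that vertex is $V$.
\item On all other points, it is true if and only if $V$ precedes $V'$ in a fixed order.
\end{itemize}
Then $\phi^\omega_{V,V'}=\neg\phi^\omega_{V',V}$. This feature is true on every $x\in R_\omega$ with $V_\omega(x)=V$, and false on every $x\in R_\omega$ with $V_\omega(x)=V'$.

\paragraph{The representation.}
The domain is partitioned into the following components, of which there are at most $m$.
\begin{itemize}
\item The singleton $\{x_\circ\}$ has label $\circ$. It is separated from all other components by its indicator.
\item For $l\in[s]$ and $v\notin Z_{\omega^*,l}$, the component $B_{l,v}$ has label $l$. It consists of the points with $u_l(x)=v$ and $u_{l'}(x)\in Z_{\omega^*,l'}$ for all $l'<l$. The feature $\one[u_l=v]$, taken to be false on $x_\circ$, separates it from every component with a larger list label or a secret label.
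\item For every vertex $V$, the component $G_V:=\{x\in R_{\omega^*}\mid V_{\omega^*}(x)=V\}$ has the label of $V$. We set $\phi(G_V,G_{V'}):=\phi^{\omega^*}_{V,V'}$.
\end{itemize}

\paragraph{The stream.}
Let $\beta:=\epsilon/(1-q-qp/2)\le2\epsilon$. In each round, including round $0$, $x_t$ is uniform in $\cX_0$ with probability $\beta$, and is $x_\circ$ otherwise. Its label is $y_t:=y(x_t)$. If $x_t\notin R_{\omega^*}$, the round is valid if and only if $y_t=\ell(G(x_t))$. If $x_t\in R_{\omega^*}$, validity requires in addition the success of an independent \emph{validity coin} with success probability $1/\mu$.

\begin{lemma}\label{lem:rate}
With probability at least $1-e^{-q^2\kappa/2}$ over the hidden data, the exception rate is at most $\epsilon$.
\end{lemma}
\begin{proof}
Fix $\omega^*$. For $x\in\cX_0$, consider the probability, given the hidden data, that a round with example $x$ is valid. These are $H$ independent random variables in $[0,1]$. The mean is $q$ for $x\notin R_{\omega^*}$. For $x\in R_{\omega^*}$, by (\ref{eq:corr}), it is
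\[
  \frac q{2\mu}\sum_{y\in\{0,1\}^c}\P[F(z)=y\mid\pari(z)=y]=\frac q{2\mu}\,2^c\,\P[F(z)=\pari(z)]\ge3q.
\]
By Lemma~\ref{lem:public}(i), their average has mean at least $q+qp$. By Hoeffding's inequality, it is below $q+qp/2$ with probability at most $e^{-Hq^2p^2/2}\le e^{-q^2\kappa/2}$. Otherwise, the exception rate is at most $\beta(1-q-qp/2)=\epsilon$.
\end{proof}

\paragraph{The teacher.}
A pair of examples can lie in several regions, while the teacher returns only one feature. The validity coins allow the teacher to choose between worlds without favoring the true one. Suppose that the learner selects round $\sigma$ in round $t$. Let $\Omega_t$ be the set of worlds whose regions contain both $x_t$ and $x_\sigma$. If $x_t=x_\sigma$ or $t=0$, set $\Omega_t:=\emptyset$ instead. By Lemma~\ref{lem:public}(ii), there is a map $\chi_t:[W]\to[\mu]$, depending only on $\Omega_t$, that is injective on $\Omega_t$. Draw an independent uniform \emph{color} $\zeta_t\in[\mu]$. Round $t$ is \emph{$\omega$-good} if
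\[
  x_t\in R_\omega,\qquad y_t=F(z_\omega(x_t)),\qquad\text{and}\qquad\chi_t(\omega)=\zeta_t.
\]
We identify the success of the validity coin with the event $\chi_t(\omega^*)=\zeta_t$. This event has probability $1/\mu$ regardless of the past and of the learner's choice. The same joint distribution is therefore obtained by tossing the coin before the learner moves, and later drawing $\zeta_t$ conditioned on the coin. So the environment respects the order of Sec.~\ref{sec:setting}, and a round with a secret label is valid if and only if it is $\omega^*$-good.

After a mistake, the teacher responds as follows.
\begin{enumerate}
\item If one of the two examples is $x_\circ$, it returns the indicator of $x_\circ$ or its negation, whichever is true on $x_t$.
\item Otherwise, suppose that at least one of $y_t,y_\sigma$ is a list label. Let $l$ be the smallest list label among them, and let $v$ be the value of $u_l$ on the example with that label. If $u_l(x_t)\ne u_l(x_\sigma)$, it returns $\one[u_l=v]$ or its negation, whichever is true on $x_t$.
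\item Suppose that rounds $t$ and $\sigma$ are both $\omega$-good for some $\omega$. Then both labels are secret, and $\omega$ is unique because $\chi_t$ is injective on $\Omega_t$. If $\omega=\omega^*$, or if $\omega$ has been used fewer than $T$ times, it returns $\phi^\omega_{V_\omega(x_t),V_\omega(x_\sigma)}$. This counts as a \emph{use} of $\omega$.
\item In every remaining case, it returns the indicator of $x_t$.
\end{enumerate}
If both rounds are valid, the response is the feature prescribed by the representation. This is immediate in cases 1 and 3. In case 2, the example with label $l$ has $u_l\notin Z_{\omega^*,l}$, while the other has $u_l\in Z_{\omega^*,l}$, so the two values do differ. We note that the teacher always gives the same label to the same example, and that its feature is always true on $x_t$ and false on $x_\sigma$.

\subsection{Bounding the mistakes of any learner}

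Fix a learner. Probabilities are over the hidden data, the stream, the colors and the learner's coins. Let $S$ be the number of rounds $t\in[n]$ in which $x_t\in\cX_0$ and the learner predicts a secret label. We say that the true world is \emph{opened} when it is used for the $T$-th time. First, we show that opening it is expensive.

\begin{lemma}\label{lem:open}
The probability that the true world is opened within $n$ rounds is at most $2\E[S]/(TW)$.
\end{lemma}
\begin{proof}
Using the same randomness, run the learner for $n$ rounds against a modified teacher, in which the clause ``$\omega=\omega^*$'' is deleted from case 3. The modified run is independent of $\omega^*$, and it coincides with the actual run until the true world is opened. Condition on the modified run, and let $\omega_1,\ldots,\omega_j$ be the worlds that reach $T$ uses in it, in the order in which they do so. The true world is opened with conditional probability $j/W$.

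Each use takes a separate round that is counted by $S$. So in the actual run, $S\ge iT$ if $\omega^*=\omega_i$, and $S\ge jT$ if $\omega^*$ is not on the list. Since $\omega^*$ is uniform, the conditional expectation of $S$ is at least $jT/2$. Taking expectations gives the claim.
\end{proof}

Next, we show that a small number of features says nothing about most labels. Let $\cF_t$ consist of $\omega^*$, all the learner's coins, and the examples, labels, colors and features of the rounds before $t$. Features are included as full truth tables, and those from case 3 also come with their names $(\omega,V,V')$. Let $E_{\omega,t}$ be the set of pairs $\{V,V'\}$ named with world $\omega$ before round $t$. A point $x\in\cX_0$ is \emph{fresh} in round $t$ if it has not appeared earlier, and there is no $\omega$ such that $x\in R_\omega$ and $E_{\omega,t}$ exposes $x$.

\begin{lemma}\label{lem:fresh}
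Conditioned on any value of $\cF_t$ for which $x$ is fresh, $y(x)$ has its prior distribution.
\end{lemma}
\begin{proof}
Fix such a value, and let $I_\omega$ be the set of variables of $z_\omega(x)$ that are read by the features in it. If $x\notin R_\omega$, then $I_\omega$ is empty. Otherwise, consider the pairs in $E_{\omega,t}$ whose two vertices are both carried by $x$. A maximal matching among them has at most $r-1$ pairs, and its at most $2r-2$ vertices touch all of them. The variable read for a pair is fixed by the certificates of both its vertices. Hence $I_\omega$ contains at most $(2r-2)\cdot2r<4r^2$ variables of each block.

Any proper subset of the entries of a block is uniform, even given the parity of the block. So the variables in all the sets $I_\omega$ are jointly uniform given any value of $y(x)$, and are thus independent of $y(x)$.

Now fix all the randomness other than the hidden data of $x$. Since $x$ has not appeared, the teacher's choice of which feature to return never consults the hidden data of $x$, and the returned tables depend on these data only through the variables in the sets $I_\omega$. By induction on the rounds, whether $\cF_t$ takes the given value depends on the hidden data of $x$ only through these variables. The hidden data of $x$ are independent of all other randomness, so the claim follows.
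\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We start with (a). Let $M_0$ be the number of mistakes on examples from $\cX_0$, and let $U$ be the number of rounds $t\in[n]$ in which $x_t\in\cX_0$ is not fresh. The example $x_t$ is independent of $\cF_t$ and of the hidden data, and the prediction is a function of $\cF_t$ and $x_t$. By Lemma~\ref{lem:fresh}, any prediction on a fresh example is wrong with probability at least $1-q$, and a secret label is wrong with probability $1-q/2$. Therefore,
\begin{equation}\label{eq:mzero}
  \E[M_0]\ge(1-q)\beta n+\frac q2\,\E[S]-\E[U].
\end{equation}

To bound $\E[U]$, recall that $\beta n\le2\kappa$. There are three ways for an example not to be fresh.
\begin{itemize}
\item It has appeared before. The expected number of such rounds is at most $(\beta n)^2/H\le4/\kappa$.
\item It is exposed by a set $E_{\omega,t}$ of size at most $T$. By Lemma~\ref{lem:public}(iii), at any time this holds for at most $2TW\le2\kappa$ points. The expected number of such rounds is again at most $4/\kappa$.
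\item It lies in $R_{\omega^*}$, and the true world has already been opened. By Lemma~\ref{lem:public}(i) and Lemma~\ref{lem:open}, the expected number of such rounds is at most $\beta n\cdot2p\cdot2\E[S]/(TW)$.
\end{itemize}
These cases are exhaustive, since only the true world can be used more than $T$ times. As $p\kappa=o(TW)$, we get
\[
  \E[U]\le1+\frac{8p\kappa}{TW}\,\E[S]\le1+\frac q2\,\E[S].
\]
Combining this with (\ref{eq:mzero}) and the definition of $\beta$,
\[
  \E[M_0]\ge\frac{1-q}{1-q-qp/2}\,\kappa-1\ge\kappa+\frac{qp\kappa}2-1.
\]

Given any hidden data, the expectation of $M_0$ is at most $2\kappa$. By Lemma~\ref{lem:rate}, the hidden data whose exception rate exceeds $\epsilon$ therefore contribute at most $1$ to $\E[M_0]$. So there is a fixed choice of the hidden data, with exception rate at most $\epsilon$, for which the expected number of mistakes is at least
\begin{equation}\label{eq:final}
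  \kappa+\frac q2(m\kappa)^{2/3}\kappa^{-4\eta}-2\ \ge\ \kappa+2(m\kappa)^{2/3}\kappa^{-\xi}.
\end{equation}
Once the hidden data are fixed, the representation is fixed, and the example, label and status of the rounds are i.i.d. This proves (a).

For (b), take this environment with $\epsilon=1/2$ and $n=2k$, and end the stream just before its $(k+1)$-th exception, if there is one. The number of rounds up to that exception stochastically dominates the number of fair coin tosses up to the $(k+1)$-th head, whose mean and variance both equal $2k+2$. So the expected number of removed rounds is at most $\sqrt{2k+2}$. Since $\xi\le1/6$ and $m$ is large, this is at most $(mk)^{2/3}k^{-\xi}$, and (b) follows from (\ref{eq:final}).
\end{proof}

Corollary~\ref{cor:main} now follows. The upper bound is Theorem~\ref{thm:upper}. For $\rho\ge2$, the lower bound is Theorem~\ref{thm:lower}(b) with an arbitrarily small $\xi$. For $\rho<2$, it is Proposition~\ref{prop:simple}.

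\section{Conclusions}

We determined the exponents of the minimax regret for Discriminative Feature Feedback with exceptions. The regret is $m^2+(mk)^{2/3}$ up to subpolynomial factors. It is attained on adversarial streams, and its second term is unavoidable even on i.i.d.\ streams. This term is the price of features that the teacher reveals only after an unlikely prediction, and it disappears when there are two labels.

Several questions remain open. With two labels, the coefficient of $\sqrt k$ lies between $\sqrt m$ and $m$, up to logarithmic factors. Our lower bound uses a large constant number of labels, and we do not know the smallest number of labels for which a square-root regret becomes impossible. We also do not know whether the factor $m^{2/3}$ is needed if the teacher's responses on exceptions cannot depend on the history. Finally, our results do not address the regret attainable in polynomial time.

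\begin{thebibliography}{99}

\bibitem[Bar Oz et~al.(2026)]{BLS26}
O.~Bar Oz, T.~Lechner, and S.~Sabato.
Discriminative feature feedback with general teacher classes.
In \emph{ALT}, 2026. arXiv:2510.07245.

\bibitem[Ben-David et~al.(2009)]{BPS09}
S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz.
Agnostic online learning.
In \emph{COLT}, 2009.

\bibitem[Bogdanov et~al.(2016)]{BIVW16}
A.~Bogdanov, Y.~Ishai, E.~Viola, and C.~Williamson.
Bounded indistinguishability and the complexity of recovering secrets.
In \emph{CRYPTO}, 2016.

\bibitem[Bogdanov et~al.(2019)]{BMTW19}
A.~Bogdanov, N.~Mande, J.~Thaler, and C.~Williamson.
Approximate degree, secret sharing, and concentration phenomena.
In \emph{APPROX/RANDOM}, 2019.

\bibitem[Branson et~al.(2010)]{Branson10}
S.~Branson, C.~Wah, F.~Schroff, B.~Babenko, P.~Welinder, P.~Perona, and S.~Belongie.
Visual recognition with humans in the loop.
In \emph{ECCV}, 2010.

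\bibitem[Cesa-Bianchi et~al.(1997)]{CFHHSW97}
N.~Cesa-Bianchi, Y.~Freund, D.~Haussler, D.~Helmbold, R.~Schapire, and M.~Warmuth.
How to use expert advice.
\emph{Journal of the ACM}, 44(3), 1997.

\bibitem[Cesa-Bianchi et~al.(2006)]{CLS06}
N.~Cesa-Bianchi, G.~Lugosi, and G.~Stoltz.
Regret minimization under partial monitoring.
\emph{Mathematics of Operations Research}, 31(3), 2006.

\bibitem[Cesa-Bianchi et~al.(2007)]{CMS07}
N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz.
Improved second-order bounds for prediction with expert advice.
\emph{Machine Learning}, 66, 2007.

\bibitem[Dasgupta et~al.(2018)]{DDRS18}
S.~Dasgupta, A.~Dey, N.~Roberts, and S.~Sabato.
Learning from discriminative feature feedback.
In \emph{NeurIPS}, 2018.

\bibitem[Dasgupta and Sabato(2020)]{DS20}
S.~Dasgupta and S.~Sabato.
Robust learning from discriminative feature feedback.
In \emph{AISTATS}, PMLR 108:973--982, 2020.

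\bibitem[Filmus et~al.(2023)]{FHMM23}
Y.~Filmus, S.~Hanneke, I.~Mehalel, and S.~Moran.
Optimal prediction using expert advice and randomized Littlestone dimension.
In \emph{COLT}, 2023.

\bibitem[Koolen and van Erven(2015)]{KvE15}
W.~Koolen and T.~van Erven.
Second-order quantile methods for experts and combinatorial games.
In \emph{COLT}, 2015.

\bibitem[Lee et~al.(2022)]{LNPR22}
D.~Lee, G.~Noarov, M.~Pai, and A.~Roth.
Online minimax multiobjective optimization: Multicalibeating and other applications.
In \emph{NeurIPS}, 2022.

\bibitem[Poulis and Dasgupta(2017)]{PD17}
S.~Poulis and S.~Dasgupta.
Learning with feature feedback: From theory to practice.
In \emph{AISTATS}, 2017.

\bibitem[Sabato(2023)]{Sabato23}
S.~Sabato.
Improved robust algorithms for learning with discriminative feature feedback.
In \emph{AISTATS}, PMLR 206:1024--1036, 2023. arXiv:2209.03753.

\bibitem[Vovk(2007)]{Vovk07}
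V.~Vovk.
Defensive forecasting for optimal prediction with expert advice.
arXiv:0708.1503, 2007.

\bibitem[Vovk et~al.(2005)]{VTS05}
V.~Vovk, A.~Takemura, and G.~Shafer.
Defensive forecasting.
In \emph{AISTATS}, 2005.

\bibitem[Zou et~al.(2015)]{ZCK15}
J.~Zou, K.~Chaudhuri, and A.~Kalai.
Crowdsourcing feature discovery via adaptively chosen comparisons.
In \emph{HCOMP}, 2015.

\end{thebibliography}

\appendix

\section{A lower bound with two labels}

The following bound combines the $\Omega(m^2)$ bound of \citet{DS20} with the standard random-label argument for prediction with expert advice \citep{CFHHSW97}. We include a proof for randomized learners.

\begin{prop}\label{prop:simple}
For $m\ge5$ and $k\ge0$, every learner can be forced to make $k+\Omega(m^2+\sqrt{mk})$ mistakes in expectation, using two labels, a representation of size $m$, and at most $k$ exceptions.
\end{prop}
\begin{proof}
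It suffices to prove each of the two terms separately, and by averaging it suffices to use a random representation. In both constructions, $x_0$ forms a component of its own with label $0$. Any unused budget of $j$ exceptions can be turned into $j$ expected mistakes: present $x_0$ with independent fair labels until label $1$ has appeared $j$ times. This takes $2j$ rounds in expectation, and each is a mistake with probability $1/2$.

For the first term, let $g:=\lfloor(m-1)/2\rfloor$, and give the points of a $g\times g$ grid independent fair labels. The points with label $1$ in row $i$ form a component, and so do the points with label $0$ in column $j$. These two are separated by the indicator of row $i$, with the point $(i,j)$ removed if its label is $0$. The component $\{x_0\}$ is separated from the others by its indicator. Present $\lfloor g^2/4\rfloor$ independent uniform grid points. Each round reveals at most two labels of the grid. So in each round, the label of the example is still unrevealed with probability at least $1/2$, and the learner errs with probability at least $1/4$. Spending the $k$ exceptions afterwards gives $k+\Omega(m^2)$ expected mistakes.

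For the second term we may assume $k\ge m$. Let $j:=\lfloor k/(m-1)\rfloor$, and take $m-1$ further points, each forming its own component. Any two points are separated by the indicator of the first of them in a fixed order, or by its negation. The teacher responds in this way also on exceptions, and with a fixed feature if the two points coincide, so the features carry no information. For each point in turn, draw independent fair labels until each of the two labels has appeared at least $j$ times, and present the point with these labels. The label that reached $j$ appearances first is the label of its component, and the $j$ rounds with the other label are exceptions. After $2j$ draws, the smaller count falls short of $j$ by $\Omega(\sqrt j)$ in expectation. Hence the expected number of rounds per point is $2j+\Omega(\sqrt j)$, and each is a mistake with probability $1/2$. Spending the remaining exceptions as above gives $k+\Omega(m\sqrt j)=k+\Omega(\sqrt{mk})$ expected mistakes.
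\end{proof}

\end{document}
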